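\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\hw}{\widehat{\mathbf{w}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dd}{\mathsf{d}}

\title{\bf Distributional Synthetic Controls Attain the Risk\\ of the Best Predictor in Short Panels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The distributional synthetic control (DSC) estimator is known to be asymptotically optimal among weighted averages of control units if the pre-treatment and post-treatment risks are assumed to agree. That assumption excludes shocks that hit a unit as a whole. We allow such shocks and prove that, under linear dynamics, DSC is asymptotically optimal among \emph{all} predictors as the number $J$ of controls grows, even with one pre-treatment period. The reason is that the unpenalized weights spread out by themselves. If the law of the units' quantile functions is comparable to any log-concave law of infinite rank, the sum of the squared weights is at most $C(\log\log J)^5/\log J$ with high probability, and $C$ does not depend on the covariance. The rate is sharp up to the iterated logarithm. The conclusion can fail if either infinite rank or log-concavity is dropped.
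\end{abstract}

\section{Introduction}

Many policies are adopted by a single aggregate unit, such as a state, and their evaluation requires a prediction of what would otherwise have happened there. The synthetic control (SC) method of \citet{AG03} and \citet{ADH10} forms this prediction from a convex combination of control units. When individual data are available within each unit, the distributional synthetic control (DSC) of \citet{G23} combines entire quantile functions in the same way, and so estimates quantile treatment effects. One of its attractions is that the weights can be computed from very few pre-treatment periods, even from one.

\citet{ZZZ24} gave an asymptotic justification for this practice. With the number $T_0$ of pre-treatment periods fixed and an imperfect fit, they show that DSC does as well as the best weighted average of the $J$ controls, and they bound the error in the weights. The link between past and future is their Assumption 2, which says that the pre-treatment and post-treatment risks agree, uniformly in the weights, up to negligible terms. This excludes shocks, such as a local recession, that move the whole distribution of a unit after the weights have been chosen. Such shocks do not average out within a unit, however many individuals are sampled. They can only average out across controls, which requires the weight vector $\hw$ to have a small Euclidean norm. But DSC has no penalty, and its weights are typically sparse. Whether it is a good predictor in a short panel therefore turns on whether $\|\hw\|$ tends to zero.

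In this paper we answer this question. First, we show that under linear dynamics with unit-level shocks, the risk of DSC exceeds that of the best of all predictors by at most a constant times $(\log\log J)^5/\log J$. This holds for fixed $T_0$ and with estimated quantile functions. Second, we prove the result behind it, which is our main contribution: $\|\hw\|^2$ obeys the same bound whenever the law of the pre-treatment quantile functions across units is within a constant factor of a log-concave law of rank at least $C\log J$. No independence of coordinates, symmetry or bound on a condition number is needed. Third, we show that $1/\log J$ is also a lower bound whenever the eigenvalues of the covariance decay polynomially. High rank is essential, and with $T_0$ fixed it is something that distributional data can supply and scalar data cannot.

In the synthetic control literature, the closest results are those of \citet{F21} and \citet{OK26}. \citet{F21} proves that unpenalized SC weights satisfy $\|\hw\|\to0$ in a factor model, for $T_0\to\infty$ and weakly dependent idiosyncratic errors. \citet{OK26} extend \citet{BFR21} to functional and distributional outcomes. Under autoregressive dynamics they bound the error by the pre-treatment fit and $\|\hw\|$, both of which appear in the bound as data-dependent quantities. We show that both vanish for the unmodified estimator. Other work obtains diffuse weights from a penalty or a minimum-norm rule \citep{AAHIW21,AH23,SIV23}. \citet{ZWZ22} and \citet{C23} compare SC with the best weighted average in long panels, and \citet{W26} derives a limit theory for conditional distributions under exact balance. That many directions of small variance can act as a regularizer is familiar from benign overfitting in regression \citep{BLLT20}.

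Section 2 describes the estimator. Section 3 states the assumptions and results, and Section 4 discusses the assumptions. Section 5 gives examples that mark the limits of the results, and Section 6 concludes. The proofs are in the Appendix.

\section{The DSC method with unit-level shocks}

We follow the setting of \citet{G23} and \citet{ZZZ24}. Unit $j=1$ is treated and units $j=2,\ldots,J+1$ are controls, with $J\ge3$. The pre-treatment periods are $\mathcal T_0=\{1,\ldots,T_0\}$ and the post-treatment periods are $\mathcal T_1=\{T_0+1,\ldots,T\}$. Let $Q_{jt}=F^{-1}_{Y_{jt,N}}$ be the quantile function of the untreated outcome in unit $j$ at time $t$. We regard $Q_{jt}$ as random, so that a unit can be hit by shocks. Except for unit 1 after treatment, $Q_{jt}$ is estimated by the empirical quantile function $\widehat Q_{jt}$ of a sample of individuals.

Let $\mathcal S\subseteq\mathcal T_0$ be the nonempty set of periods to be matched, and put
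\[
X_j=(Q_{jt})_{t\in\mathcal S},\qquad Z_j=(Q_{jt})_{t\in\mathcal T_1}.
\]
The vector $X_j$ lies in the Hilbert space $\HH$ with norm $\|x\|^2=|\mathcal S|^{-1}\sum_{t\in\mathcal S}\int_0^1x_t(q)^2dq$, and the norm of $Z_j$ is defined in the same way. Squared distances are thus time averages of squared 2-Wasserstein distances. The goal is to predict the counterfactual $Z_1$.

Let $\mathcal H=\{\w\in[0,1]^J:\sum_jw_j=1\}$, where sums over $j$ run over the controls. The pre-treatment risk and the best attainable fit are
\[
R(\w)=\Big\|\sum_jw_jX_j-X_1\Big\|^2,\qquad \xi=\min_{\w\in\mathcal H}R(\w).
\]
Given quantile levels $V_1,\ldots,V_M\in(0,1)$, the sample version of $R$ is
\[
\widehat R(\w)=\frac1{|\mathcal S|M}\sum_{t\in\mathcal S}\sum_{m=1}^M\Big(\sum_jw_j\widehat Q_{jt}(V_m)-\widehat Q_{1t}(V_m)\Big)^2 .
\]
The DSC weight $\hw$ is any minimizer of $\widehat R$ over $\mathcal H$, chosen as a measurable function of the data entering $\widehat R$. The DSC prediction is
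\[
\widehat Z=\sum_j\widehat w_j\widehat Z_j,\qquad \widehat Z_j=(\widehat Q_{jt})_{t\in\mathcal T_1}.
\]
For $\mathcal S=\{t\}$, $\hw$ is the weight $\hw_t$ of \citet{G23}. For $\mathcal S=\mathcal T_0$ it is the pooled weight used by \citet{OK26}. The two coincide when $T_0=1$. Section 5.3 treats the averaged weight $\sum_t\lambda_t\hw_t$.

\section{Assumptions and main results}

We list the assumptions here and explain them in the next section. A law on $\mathbb R^k$ is \emph{log-concave} if it has a log-concave density on some affine subspace. A law on a separable Hilbert space is log-concave if all its images under continuous linear maps to Euclidean spaces are. Its \emph{rank} is the rank of its covariance operator. Define
\[
\rho_J=\frac{(\log\log J)^5}{\log J},\qquad k_J=\lfloor(\log J)^3\rfloor+1 .
\]

\begin{assumption}\label{a:samp}
Outcomes lie in $[0,1]$. The units, each taken with its quantile functions and samples, are independent of each other and of $(V_m)$. Given the quantile functions, each $\widehat Q_{jt}$ is computed from at least $n$ independent draws from the distribution with quantile function $Q_{jt}$.
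\end{assumption}

\begin{assumption}\label{a:shape}
There are a log-concave law $\mu$ on $\HH$ and a constant $\kappa\ge1$ such that the laws $\mu_j$ of $X_j$ satisfy $\mu_1\le\kappa\mu$ and $\kappa^{-1}\mu\le\mu_j\le\kappa\mu$ for $j\ge2$.
\end{assumption}

Let $\gamma_1\ge\gamma_2\ge\cdots$ be the eigenvalues of the covariance of $\mu$, with $\gamma_k=0$ beyond the rank. Let $D_M^*$ be the star discrepancy of $V_1,\ldots,V_M$, that is, the Kolmogorov distance from their empirical law to the uniform law.

\begin{assumption}\label{a:size}
$\sqrt{\log J/n}\le\gamma_{k_J}/16$ and $\Pr(D_M^*>\gamma_{k_J}/16)\le1/\log J$.
\end{assumption}

\begin{assumption}\label{a:dyn}
$Z_j=a+AX_j+\varepsilon_j$ for $j=1,\ldots,J+1$, where $a$ is fixed, $A$ is a fixed bounded linear operator, and $\varepsilon_j$ has mean zero given $X_j$ and the samples of unit $j$ in the periods $\mathcal S$.
\end{assumption}

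Let $\mathcal I$ be the $\sigma$-field generated by $(V_m)$, by all quantile functions and samples of the controls, and by the pre-treatment quantile functions and samples of unit 1. Our benchmark is
\[
R^*=\inf\big\{\E\|\widetilde Z-Z_1\|^2:\ \widetilde Z\text{ is $\mathcal I$-measurable}\big\}.
\]
The infimum includes nonlinear predictors and predictors that know the data generating process.

\begin{theorem}\label{th:opt}
Under Assumptions \ref{a:samp}--\ref{a:dyn}, there is a constant $C$, depending only on $\kappa$, $T$ and $\|A\|$, such that
\begin{equation}\label{eq:cons}
\E\|\widehat Z-a-AX_1\|^2\le C\rho_J .
\end{equation}
If $\mathcal S=\mathcal T_0$, or more generally if $\E[\varepsilon_1\mid\mathcal I]=0$, then
\begin{equation}\label{eq:opt}
R^*\le\E\|\widehat Z-Z_1\|^2\le R^*+C\rho_J .
\end{equation}
\end{theorem}

Theorem \ref{th:opt} says that the ratio of the DSC risk to the smallest possible risk tends to one as $J\to\infty$, whenever $R^*$ stays away from zero. DSC recovers the conditional mean of the counterfactual without estimating $a$ or $A$ and without a tuning parameter. In the limit, the only error left in the counterfactual quantiles is the treated unit's own shock $\varepsilon_1$.

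The benchmark differs from that of \citet{ZZZ24}, who compare DSC with the weights that minimize $\|\sum_jw_jZ_j-Z_1\|^2$. Those weights are chosen with knowledge of $Z_1$. For identically distributed units their loss tends to zero as $J\to\infty$, by the argument that gives \eqref{eq:fit} below, whereas every predictor has risk at least $R^*$. Once there are shocks, that benchmark is unattainable, and $R^*$ is the best one that can be attained.

The next theorem concerns the weights. It is a statement about projections onto random convex hulls and holds in any separable Hilbert space.

\begin{theorem}\label{th:w}
Let $X_1,\ldots,X_{J+1}$ be independent random elements of a separable Hilbert space that satisfy Assumption \ref{a:shape}. There is a constant $C$, depending only on $\kappa$, with the following property. If $\mu$ has rank at least $C\log J$, then with probability at least $1-C/\log J$,
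\begin{equation}\label{eq:w}
\|\w\|^2\le C\rho_J\quad\text{for every $\w\in\mathcal H$ with }R(\w)\le\xi+\gamma_{k_J}.
\end{equation}
\end{theorem}

Exact minimizers of $R$ are always covered, and Assumptions \ref{a:samp} and \ref{a:size} ensure that $\hw$ is covered with high probability. A weight vector with $k$ nonzero entries has $\|\w\|^2\ge1/k$, so DSC uses at least a constant times $\log J/(\log\log J)^5$ controls. Taking $\HH=\mathbb R^{T_0}$, the theorem also applies to classical SC with $T_0\ge C\log J$. It gives a rate for the dilution found by \citet{F21}, under a shape condition in place of his restrictions on serial dependence, and it allows any nonsingular covariance over time.

\begin{theorem}\label{th:low}
Let Assumptions \ref{a:samp}--\ref{a:size} hold, and suppose that $b^{-1}k^{-\beta}\le\gamma_k\le bk^{-\beta}$ for all $k$, where $\beta>1$ and $b\ge1$. There are $c>0$ and $J_0$, depending only on $\kappa,T,\beta,b$, such that
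\[
\Pr\big(\|\hw\|^2\ge c/\log J\big)\ge1/2\qquad\text{for }J\ge J_0 .
\]
Suppose also that Assumption \ref{a:dyn} holds and that, under the conditioning used there, each $\|\varepsilon_j\|^2$ has conditional mean at least $\sigma^2>0$. Then $\E\|\widehat Z-a-AX_1\|^2\ge c/\log J$ for $J\ge J_0$, where $c$ and $J_0$ may now depend on $\sigma$ as well.
\end{theorem}

When \eqref{eq:opt} applies, the last expectation is exactly the excess of the DSC risk over $R^*$. So both $\E\|\hw\|^2$ and the excess risk are $(\log J)^{-1+o(1)}$, with the same exponent for every $\beta$. We do not know whether the factor $(\log\log J)^5$ in the upper bounds can be removed.

\section{Discussion of the assumptions}

Assumption \ref{a:samp} allows repeated cross-sections as well as panels of individuals, since samples from different periods may be dependent. Bounded outcomes are used to control the sampling error and the fit $\xi$. They play no role in Theorem \ref{th:w}. Shocks common to all units are handled by conditioning on them, since $a$, $A$ and $\mu$ are arbitrary.

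Assumption \ref{a:shape} concerns the law of the quantile function \emph{across} units. The outcome distribution \emph{within} a unit need not be log-concave or have a density. A basic example is $Q=\sum_kU_k\psi_k$, with fixed nondecreasing functions $\psi_k$ and nonnegative loadings $(U_k)$ that are jointly log-concave, for instance independent and uniform. Another is a Gaussian process conditioned on the event, assumed to have positive probability, that it is a quantile function with values in $[0,1]$. Log-concavity is preserved by linear maps and independent sums. It therefore holds for the path of an autoregression $Q_{jt}=A_tQ_{j,t-1}+U_{jt}$ whose initial value and innovations are independent and log-concave. The constant $\kappa$ allows the controls to have different laws, which need not themselves be log-concave or unimodal. For the treated unit only an upper bound is imposed. This is an overlap condition, and it allows selection into treatment on past outcome distributions.

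Assumption \ref{a:size} asks that the samples resolve about $(\log J)^3$ principal components. For a fixed $\mu$ of infinite rank, it holds once $n$ and $1/D_M^*$ are large enough relative to $J$. If $\gamma_k\ge b^{-1}k^{-\beta}$ and the $V_m$ are independent and uniform, it suffices that $\min(n,M)\ge C(\log J)^{6\beta+1}$. So $J$ may grow exponentially in a power of $n$, while the rate condition of \citet{ZZZ24} implies $J=o(n^{1/4})$. Dependent and deterministic quantile levels are covered through their discrepancy.

Assumption \ref{a:dyn} is the autoregressive model of \citet{ADH10} and \citet{BFR21}, in a functional form that includes the dynamics of \citet{OK26}. Neither stationarity nor an isometry condition is imposed on $A$. It covers the autoregression above, with innovations identically distributed across units, whenever $T_0\in\mathcal S$. It covers the affine model $Q_{jt}=\alpha_t+\beta_tF^{-1}_{U_j}$ of \citet{G23} with $\beta_t>0$. It also covers the quantile factor model $Q_{jt}(q)=\boldsymbol\lambda_j(q)^\top\boldsymbol f_t(q)$ used by \citet{ZZZ24}, if the factors are bounded and $\sum_{t\in\mathcal S}\boldsymbol f_t(q)\boldsymbol f_t(q)^\top$ is uniformly positive definite. The assumption is nevertheless substantive. It can fail if latent loadings are observed only through transitory noise.

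For a population that satisfies Assumptions \ref{a:shape} and \ref{a:dyn} and the extra conditions of Theorem \ref{th:low}, take $T_0=1$, $T=2$ and
\[
X_j(q)=\frac14+\frac q2+\epsilon\sum_{k\ge1}k^{-\beta/2}U_{jk}\sqrt2\sin(\pi kq),\qquad Z_j=X_j+\frac{U_{j0}}4 .
\]
Here the $U_{jk}$ are independent and uniform on $[-1,1]$, $\beta>4$, and $\epsilon>0$ is small enough that $X_j$ is increasing. Then $\gamma_k=\epsilon^2k^{-\beta}/3$. The pre-treatment risk of DSC tends to $0$ and its post-treatment risk tends to $R^*=1/48$, so the two do not agree.

\section{Examples}

In this section the units are identically distributed, with a law that does not depend on $J$.

\subsection{Finite rank}

Let $X_j$ have a log-concave law of finite positive rank, as in a factor model with finitely many log-concave loadings that do not depend on $q$. Almost surely $X_1$ is in the relative interior of the support. So for all large $J$ the convex hull of the controls contains a relative ball around $X_1$ of some radius $r>0$. Let $X_j$ be the nearest control and let $\delta=\|X_j-X_1\|$, which tends to zero. Then
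\[
X_1=\frac r{r+\delta}X_j+\frac\delta{r+\delta}z,\qquad z=X_1+\frac r\delta(X_1-X_j),
\]
and $z$ is in the hull. Hence $R$ has exact minimizers with $\|\w\|\to1$. Suppose that the quantile functions are observed and the shocks are independent of the past. These minimizers then have risk $(1+\E\|\w\|^2)R^*\to2R^*$.

With Theorem \ref{th:w}, this gives a dichotomy for log-concave laws. The largest norm of a minimizer of $R$ tends in probability to $0$ if the rank is infinite, and to $1$ if it is finite.

\subsection{Infinite rank without log-concavity}

Let outcomes be binary, so that $X_j(q)=\mathbf 1\{q>\theta_j\}$, and let $\theta_j$ be uniform on $(0,1)$. The covariance is that of the Brownian bridge, with eigenvalues $(\pi k)^{-2}$. Writing $W=\sum_jw_jX_j$, we have $R(\w)=\int_0^{\theta_1}W^2+\int_{\theta_1}^1(1-W)^2$. Moving the weight on either side of $\theta_1$ to the nearest $\theta_j$ on that side strictly reduces $R$. The minimizer therefore uses at most two controls, and $\|\w\|^2\ge1/2$ for every $J$. Thus the covariance alone does not determine whether the weights spread out.

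\subsection{Averaging the weights over periods}

Suppose that Assumptions \ref{a:samp}--\ref{a:dyn} hold for each $\mathcal S=\{t\}$, $t\in\mathcal T_0$. Let $\widehat Z^{\lambda}$ be the prediction based on $\sum_t\lambda_t\hw_t$, with fixed $\lambda_t\ge0$ summing to one. By \eqref{eq:cons} and convexity,
\[
\E\Big\|\widehat Z^{\lambda}-\sum_t\lambda_t\E[Z_1\mid Q_{1t}]\Big\|^2\le C\rho_J .
\]
So this version of DSC is asymptotically optimal exactly when $\sum_t\lambda_t\E[Z_1\mid Q_{1t}]$ is the best predictor. That can fail. Take $T_0=2$, $T=3$ and $Q_{jt}=U_{j1}+\cdots+U_{jt}$, with independent log-concave increments of infinite rank. With $\lambda_1=\lambda_2=1/2$, the excess risk tends to $\E\|U_{12}-\E U_{12}\|^2/4>0$. With $\lambda_2=1$, or with the two periods pooled, it tends to zero.

\section{Conclusion}

We have shown that DSC can be justified in a short panel without assuming that the pre-treatment risk equals the post-treatment risk. When units differ in infinitely many directions and their law is comparable to a log-concave one, minimizing the Wasserstein distance forces the weights to spread over a growing number of controls. The shocks to the controls then average out, and under linear dynamics DSC attains the risk of the best predictor. The convergence is only logarithmic in $J$, and our constants are not explicit, so the results are not numerical guarantees for small donor pools. Theorem \ref{th:low} shows that this slowness belongs to the estimator itself. This is a reason to consider explicit penalties when unit-level shocks are large.

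\appendix
\section*{Appendix}
\numberwithin{equation}{section}

Throughout, $L=\log J$. The positive constants $c$ and $C$ may change from line to line and depend only on the quantities allowed in the theorem being proved. By enlarging $C$, we may assume that $J$ is large.

\section{Proof of Theorem \ref{th:opt}}

We use Theorem \ref{th:w}, which is proved independently in Appendix B. Put $\gamma=\gamma_{k_J}$. By Assumption \ref{a:size}, $\gamma>0$, so $\mu$ has rank greater than $L^3$. Since $\mu\le\kappa\mu_2$ is carried by the unit ball, $\sum_k\gamma_k\le1$, and hence $\gamma\le L^{-3}$.

\emph{Sampling error.} By the Dvoretzky--Kiefer--Wolfowitz inequality, outside an event of probability $2(J+1)TJ^{-2}$ all the empirical distribution functions are uniformly within $\sqrt{L/n}$ of their targets. The $L^1$ distance between two quantile functions equals that between the distribution functions. So, outside this event, for all observed $(j,t)$,
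\begin{equation}\label{eq:dkw}
\int_0^1(\widehat Q_{jt}-Q_{jt})^2\le\int_0^1|\widehat Q_{jt}-Q_{jt}|\le\gamma/16 .
\end{equation}
The function $(\sum_jw_j\widehat Q_{jt}-\widehat Q_{1t})^2$ has total variation at most 4. By Koksma's inequality, its average over $V_1,\ldots,V_M$ is within $4D_M^*$ of its integral. By \eqref{eq:dkw}, replacing each $\widehat Q$ by $Q$ changes this integral by at most $\gamma/4$. Thus, with probability at least $1-C/L$, we have $\sup_{\w}|\widehat R(\w)-R(\w)|\le\gamma/2$, and therefore
\begin{equation}\label{eq:near}
R(\hw)\le\xi+\gamma .
\end{equation}
Theorem \ref{th:w} and $\|\hw\|\le1$ now give $\E\|\hw\|^2\le C\rho_J$.

\emph{Fit.} The nondecreasing functions from $(0,1)$ to $[0,1]$ can be covered by $e^{C/\epsilon}$ balls of radius $\epsilon$ in $L^2$ \citep[Theorem 2.7.5]{VW96}. So the support of $\mu$ can be partitioned into at most $\sqrt J$ cells of diameter at most $C/L$. The probability that the cell of $X_1$ contains no control is at most $\sum_B\kappa\mu(B)e^{-J\mu(B)/\kappa}\le\kappa^2/\sqrt J$, the sum being over cells. As $R\le1$,
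\begin{equation}\label{eq:fit}
\E\xi\le C/L^2 .
\end{equation}

\emph{Decomposition.} By Assumption \ref{a:dyn},
\begin{equation}\label{eq:dec}
\widehat Z-a-AX_1=A\Big(\sum_j\widehat w_jX_j-X_1\Big)+\sum_j\widehat w_j\varepsilon_j+\sum_j\widehat w_j(\widehat Z_j-Z_j)\equiv\Delta_1+\Delta_2+\Delta_3 .
\end{equation}
From \eqref{eq:near} and \eqref{eq:fit}, $\E\|\Delta_1\|^2\le C/L$. From \eqref{eq:dkw}, $\E\|\Delta_3\|^2\le C/L^3$. Let $\mathcal F$ be generated by $(V_m)$, all the $X_j$, and the samples in the periods $\mathcal S$. Given $\mathcal F$, the weight $\hw$ is fixed and the $\varepsilon_j$ are independent and centered, with $\|\varepsilon_j\|\le1$. Hence
\begin{equation}\label{eq:var}
\E\|\Delta_2\|^2=\E\sum_j\widehat w_j^2\,\E[\|\varepsilon_j\|^2\mid\mathcal F]\le\E\|\hw\|^2\le C\rho_J .
\end{equation}
This proves \eqref{eq:cons}.

If $\mathcal S=\mathcal T_0$, the independence of the units gives $\E[\varepsilon_1\mid\mathcal I]=0$. Under this condition, every square-integrable $\mathcal I$-measurable $\widetilde Z$ satisfies
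\[
\E\|\widetilde Z-Z_1\|^2=\E\|\varepsilon_1\|^2+\E\|\widetilde Z-a-AX_1\|^2 .
\]
So $R^*=\E\|\varepsilon_1\|^2$, and \eqref{eq:opt} follows. \qed

\section{Proof of Theorem \ref{th:w}}

We first project $X_1$ onto a deterministic convex set that stands in for the hull of the controls. The projection is the barycenter of a half-space, or \emph{cap}, containing about $L^5$ controls. We show that the cap has effective dimension at least $cL/\log^3L$ at the relevant scale (Lemma \ref{l:dim}). We then show that every near-minimizer puts most of its weight near the cap and nearly reproduces its barycenter (Lemma \ref{l:basic}). Finally, concentrated weights cannot do this, because there are too few controls near the cap compared with its dimension (Lemma \ref{l:anti}).

Comparing a random polytope with a region defined by caps goes back to \citet{BL88} and \citet{DFM92}. The region we use is the zonoid region of \citet{KM97}. Lemma \ref{l:out} adapts a volume argument of \citet{BGP24}. Lemma \ref{l:basic} uses the small-ball method of \citet{M15}; see \citet{HLO23} for related bounds.

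\subsection{Preliminaries}

Log-concave laws have trace-class covariance. They are preserved by continuous affine maps, independent sums, and conditioning on convex sets. In finite dimension they satisfy
\begin{equation}\label{eq:BM}
\mu((1-\theta)E+\theta F)\ge\mu(E)^{1-\theta}\mu(F)^\theta
\end{equation}
for nonempty convex sets $E,F$ and $\theta\in[0,1]$ \citep{B74}. We use the following published results, in which all constants are absolute. A random vector is \emph{isotropic} if it has mean zero and identity covariance.

\begin{itemize}
\item[(F1)] A real log-concave $U$ satisfies $\Pr(U\ge\E U)\ge1/e$ and $\Pr(|U|>u(\E U^2)^{1/2})\le e^{1-u}$ \citep[Section 5]{LV07}. By H\"older's inequality, $\E|U|\ge c(\E U^2)^{1/2}$.
\item[(F2)] A centered log-concave $U$ with covariance $\Gamma$ satisfies $(\E\|U\|^p)^{1/p}\le C(\sqrt{\tr\Gamma}+p\|\Gamma\|^{1/2})$ for $p\ge1$ (\citealp{P06}; \citealp[Theorem 2]{ALLOPT14}). This extends to Hilbert spaces by monotone convergence.
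\item[(F3)] An isotropic log-concave density $f$ on $\mathbb R^k$ satisfies $c^k\le f(0)\le\sup f\le e^kf(0)\le C^k$. The last inequality is the slicing theorem \citep[Theorem 1.2 and (5)--(6)]{KL25}, where the first can also be found. The third is due to Fradelizi \citep[Theorem 2.2.2]{BGVV14}.
\item[(F4)] If $U$ is isotropic and log-concave in $\mathbb R^k$ and $2\le p\le k$, the convex body with support function $\theta\mapsto(\E|\langle\theta,U\rangle|^p)^{1/p}$ has volume at most $(C\sqrt{p/k})^k$ (\citealp{P06}; \citealp[Theorem 5.1.17]{BGVV14}).
\item[(F5)] Let $\mathcal K$ be a polytope and let $\omega(\mathcal K)=\E\max_{z\in\mathcal K}\langle g,z\rangle$, where $g$ is standard Gaussian in its span. Then $\mathcal K$ can be covered by at most $\exp(C\omega(\mathcal K)^2/\epsilon^2)$ balls of radius $\epsilon$. This is Sudakov's inequality \citep[Theorem 3.18]{LT91}.
\end{itemize}
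Since the Gaussian law maximizes entropy for a given covariance, any density $f$ on $\mathbb R^k$ with covariance $G$ satisfies
\begin{equation}\label{eq:ent}
\det G\ge(2\pi e)^{-k}(\sup f)^{-2}.
\end{equation}

For a positive trace-class operator $\Gamma$ with eigenvalues $\gamma_i(\Gamma)$, define its \emph{effective dimension}
\[
\dd(\Gamma)=\sum_i\min\{1,\gamma_i(\Gamma)\}=\min_P\{\operatorname{rank}P+\tr((\mathrm{Id}-P)\Gamma)\},
\]
where $P$ ranges over orthogonal projections of finite rank. The second formula shows that $\dd$ is monotone and concave. The first shows that $\dd(u\Gamma)/\dd(\Gamma)$ lies between $\min(u,1)$ and $\max(u,1)$, and that adding a positive operator of rank $k$ increases $\dd$ by at most $k$. For a law $\nu$ with covariance $\Sigma_\nu$, put $d_\nu(\tau)=\dd(\Sigma_\nu/\tau)$. This is continuous and nonincreasing in $\tau>0$, it tends to zero as $\tau\to\infty$, and
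\begin{equation}\label{eq:trace}
\tfrac12d_\nu(\tau)\le\tr\big(\Sigma_\nu(\Sigma_\nu+\tau)^{-1}\big)\le d_\nu(\tau).
\end{equation}

\begin{lemma}\label{l:ball}
If $U$ is log-concave with covariance $\Gamma$ and $\dd(\Gamma)\ge D>0$, then $\Pr(\|U-z\|\le c\sqrt D)\le Ce^{-cD}$ for every $z$.
\end{lemma}

\begin{proof}
We may assume $D\ge1$. For integers $i\ge1$, let $P_i$ project onto the eigenvectors whose eigenvalue $\gamma$ has $\min(1,\gamma)\in(2^{-i},2^{1-i}]$, and let $n_i$ be its rank. Call $i$ large if $n_i\ge iD/8$. We have $\sum_i2^{1-i}n_i\ge D$, and the indices that are not large contribute at most $D/2$. So $\sum_{i\text{ large}}2^{-i}n_i\ge D/4$.

By (F3), $P_iU$ has density at most $(C2^{i/2})^{n_i}$. A ball of radius $u\sqrt k$ in $\mathbb R^k$ has volume at most $(Cu)^k$. Thus $\Pr(\|P_i(U-z)\|^2\le c2^{-i}n_i)\le e^{-n_i}$ for large $i$. Summing over large $i$ gives $\Pr(\|U-z\|^2\le cD/4)\le\sum_ie^{-iD/8}\le Ce^{-D/8}$.
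\end{proof}

\begin{lemma}\label{l:comp}
If $\nu$ and $\nu'$ are log-concave and $\nu\le e^k\nu'$ for an integer $k\ge1$, then
\[
c\,d_{\nu'}(\tau)-k\le d_\nu(\tau)\le C\,d_{\nu'}(\tau)+k\qquad\text{for all }\tau>0 .
\]
\end{lemma}

\begin{proof}
Map both laws linearly to $\mathbb R^k$. Let $G$ and $G'$ be the covariances of the images, and suppose that $G'$ is nonsingular. We claim that $c^k\le\det G/\det G'\le C^k$. We may take the image of $\nu'$ to be isotropic, with density $f$. The image of $\nu$ has a density $h\le e^kf\le C^k$, so \eqref{eq:ent} gives the lower bound. Since $f(z)f(0)\le f(z/2)^2$, we have $\int\sqrt f\le2^kf(0)^{-1/2}\le C^k$. Hence
\[
1=\int h\le(\sup h)^{1/2}e^{k/2}\int\sqrt f\le C^k(\sup h)^{1/2}.
\]
By (F3), $\sup h\le C^k(\det G)^{-1/2}$, and the upper bound follows.

If $\Sigma_\nu$ is positive definite on a subspace, then so is $\Sigma_{\nu'}$, because $\nu\ll\nu'$. The claim therefore shows that neither $\Sigma_\nu-C\Sigma_{\nu'}$ nor $c\Sigma_{\nu'}-\Sigma_\nu$ is positive definite on any $k$-dimensional subspace. Each is thus bounded above by a positive operator of rank less than $k$. The properties of $\dd$ complete the proof.
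\end{proof}

\subsection{The cap attached to the treated unit}

After translating and passing to a closed subspace, we assume that $\mu$ is centered and that its covariance is injective. Every nonzero continuous linear functional then has a density under $\mu$. Let $(e_i)$ be orthonormal eigenvectors corresponding to $(\gamma_i)$, and put
\[
\zeta_i(x)=\langle x,e_i\rangle/\sqrt{\gamma_i},\qquad \gamma_{>m}=\sum_{i>m}\gamma_i .
\]
Let $X$ have law $\mu$. In Lemmas \ref{l:out}--\ref{l:basic}, $p$ exceeds a large absolute constant, and the rank of $\mu$ is at least a large absolute constant times $p$. Define
\[
\mathcal Z_p=\{\E[g(X)X]:\ 0\le g\le e^p,\ \E g(X)=1\}.
\]
This set is convex and weakly compact, being a continuous linear image of such a set in $L^2(\mu)$.

For $x\notin\mathcal Z_p$, let $\bar x$ be the nearest point of $\mathcal Z_p$ and let $r=x-\bar x$. Choose $h$ with $\Pr(\langle r,X\rangle\ge h)=e^{-p}$, and let $\nu$ be $\mu$ conditioned on the cap $\{\langle r,\cdot\rangle\ge h\}$. The point $\bar x$ maximizes $\langle r,\cdot\rangle$ over $\mathcal Z_p$. By the Neyman--Pearson lemma, the maximizing $g$ is $e^p$ times the indicator of the cap. So $\bar x$ is the mean of $\nu$. Put
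\[
s=\langle r,\bar x\rangle-h>0,\qquad y(z)=\frac{\langle r,z\rangle-h}s=1+\frac{\langle r,z-\bar x\rangle}s .
\]
The cap is $\{y\ge0\}$, and $y$ has mean one under $\nu$. We have
\begin{gather}
\nu(y\ge1)\ge1/e,\qquad \mu(y\ge-u)\le e^u\mu(y\ge0)\quad(u\ge0),\label{eq:cap1}\\
\nu(y\ge u)\le e^{-u/e}\quad(u\ge e).\label{eq:cap2}
\end{gather}
The first inequality is (F1). For the others, note that $\psi(u)=-\log(e^p\mu(y\ge u))$ is convex by \eqref{eq:BM}, with $\psi(0)=0$ and $\int_0^\infty e^{-\psi}=1$. If $\psi(-u)<-u$ for some $u>0$, convexity gives $\psi(v)>v$ for all $v>0$, which contradicts the value of the integral. Markov's inequality gives $\psi(e)\ge1$, and convexity then gives \eqref{eq:cap2}.

\begin{lemma}\label{l:out}
There is an absolute constant $C_1$ such that, with $k=\lceil C_1p\rceil$,
\[
\Pr\big(\operatorname{dist}(X,\mathcal Z_p)^2\le p\gamma_k\big)\le e^{-p}.
\]
\end{lemma}

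\begin{proof}
Let $\zeta=(\zeta_1,\ldots,\zeta_k)$ and let $G$ be an independent standard Gaussian vector in $\mathbb R^k$. Let $\mathcal C$ be the convex body with support function $(\E|\langle\theta,\zeta(X)+G\rangle|^p)^{1/p}$. By Jensen's inequality, this function is at least $c\sqrt p\,\|\theta\|$ and at least $(\E|\langle\theta,\zeta(X)\rangle|^p)^{1/p}$. For $z=\E[g(X)X]\in\mathcal Z_p$,
\[
\langle\theta,\zeta(z)\rangle\le\big(\E[g(X)|\langle\theta,\zeta(X)\rangle|^p]\big)^{1/p}\le e\big(\E|\langle\theta,\zeta(X)\rangle|^p\big)^{1/p},
\]
so $\zeta(z)\in e\,\mathcal C$. If $\|X-z\|^2\le p\gamma_k$, then $\|\zeta(X)-\zeta(z)\|\le\sqrt p$, and so $\zeta(X)\in C\mathcal C$. By (F3), and (F4) applied to $(\zeta(X)+G)/\sqrt2$, this has probability at most $(C\sqrt{p/k})^k$. That is at most $e^{-p}$ if $C_1$ is large.
\end{proof}

\subsection{The cap has large effective dimension}

The \emph{depth} of a point is the infimum of the $\mu$-measures of the closed half-spaces that contain it. We bound $s$ from above by approximating $x$ with a point whose depth is much larger than $e^{-p}$.

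Let $K\ge2$ be an absolute constant, to be fixed in the next proof. For an integer $m\ge1$ and $\tau\in[\gamma_{m+1},\gamma_m]$, put
\[
\delta_i=\max\{p^{-4},\sqrt{\tau/\gamma_i}\}\in(0,1]\quad(i\le m),\qquad \Phi(m,\tau)=Km+\sum_{i\le m}\log(1/\delta_i).
\]
Start from $(m,\tau)=(1,\gamma_1)$, decrease $\tau$ to $\gamma_{m+1}$, increase $m$ by one, and repeat. Along this path $\Phi$ starts at $K$, is continuous except for jumps of size $K$, and exceeds $p$ once $m>p/K$. We can therefore fix a pair $(m,\tau)$ with
\begin{equation}\label{eq:Phi}
p-K\le\Phi(m,\tau)\le p,\qquad\text{and hence}\qquad \frac p{5\log p}\le m\le\frac p2 .
\end{equation}
This pair is used throughout the present subsection, and $\zeta=(\zeta_1,\ldots,\zeta_m)$.

\begin{lemma}\label{l:deep}
For every $x$ outside a set of $\mu$-measure at most $C/p^2$, there is a point $x'$ of depth at least $e^{m-p}$ with $\|x-x'\|^2\le C(m\tau+\gamma_{>m})$.
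\end{lemma}

\begin{proof}
Partition $\mathbb R^m$ into boxes with side lengths $\delta_1,\ldots,\delta_m$. For a box $B$, call $\Pr(\zeta(X)\in B)$ its mass, and if this is positive put $b_B=\E[X\mid\zeta(X)\in B]$. Let $P$ project onto the span of the $e_i$ with $i>m$. Call $B$ good if
\[
\Pr(\zeta(X)\in B)\ge e^{-(K-2)m}\prod_i\delta_i\qquad\text{and}\qquad\|Pb_B\|^2\le C(m\tau+\gamma_{>m}).
\]
Apply (F2) with exponent $\sqrt m$, then Markov's inequality. Each of the bounds $\|\zeta(X)\|\le C\sqrt m$ and $\|PX\|^2\le C(m\tau+\gamma_{>m})$ fails with probability at most $e^{-\sqrt m}$. By conditional Jensen, the same holds for the bound on $\|Pb_B\|^2$, where $B$ is the box of $\zeta(X)$. The boxes that meet the ball of radius $C\sqrt m$ lie in the ball of radius $(C+1)\sqrt m$, so there are at most $C^m/\prod_i\delta_i$ of them. Fix $K$ so large that those among them which violate the mass condition have total mass at most $e^{-m}$. Then $\zeta(X)$ lies in a good box with probability at least $1-3e^{-\sqrt m}$.

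Put $\eta=p^{-3}$ and let $f$ be the density of $\zeta(X)$. By (F3), the density of $\zeta(X)/(1-\eta)$ at a point $z$ is
\[
(1-\eta)^mf((1-\eta)z)\ge(1-\eta)^mf(z)^{1-\eta}f(0)^\eta\ge(1-2m\eta)f(z).
\]
So, for $x$ outside a set of measure $C/p^2$, the point $z=\zeta(x)/(1-\eta)$ lies in a good box $B$, and $\|Px\|^2\le C(m\tau+\gamma_{>m})$. Fix such an $x$ and write $b=b_B$. Then $|\zeta_i(b)-z_i|\le\delta_i$ for $i\le m$. By (F1), applied to the law of $X$ given $\zeta(X)\in B$, the depth of $b$ is at least $1/e$ times the mass of $B$. This is at least $e^{2m-1-\Phi}\ge e^{m-p}$.

We now correct the coordinates in $I=\{i\le m:\delta_i=p^{-4}\}$ exactly. Put
\[
v=\frac{1-\eta}\eta\sum_{i\in I}(z_i-\zeta_i(b))\sqrt{\gamma_i}\,e_i,\qquad x'=(1-\eta)b+\eta v .
\]
Since $\|\zeta(v)\|\le\sqrt m/p\le p^{-1/2}$, a linear functional of unit variance under $\mu$ takes a value at most $p^{-1/2}$ at $v$. By (F1) and (F3), the depth of $v$ is at least $1/e-Cp^{-1/2}\ge e^{m-p}$. A half-space containing $x'$ contains $b$ or $v$, so $x'$ has depth at least $e^{m-p}$.

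Finally, $\zeta_i(x')=\zeta_i(x)$ for $i\in I$, and $|\zeta_i(x')-\zeta_i(x)|\le\delta_i=\sqrt{\tau/\gamma_i}$ for the other $i\le m$. Hence $\|x-x'\|^2\le m\tau+(\|Px\|+\|Pb\|)^2\le C(m\tau+\gamma_{>m})$.
\end{proof}

\begin{lemma}\label{l:dim}
Every $x$ outside a set of $\mu$-measure at most $C/p^2$ satisfies $x\notin\mathcal Z_p$ and
\[
d_\nu(s)\ge cp/\log^3p .
\]
\end{lemma}

\begin{proof}
Take $x$ outside the exceptional sets of Lemmas \ref{l:out} and \ref{l:deep}. The half-space $\{y\ge y(x')\}$ has measure at least $e^{m-p}$, so $y(x')\le-m$ by \eqref{eq:cap1}. Therefore
\[
\|r\|\,\|x-x'\|\ge\langle r,x-x'\rangle=\|r\|^2+s(1-y(x'))\ge\|r\|^2+sm .
\]
It follows that $sm\le\|x-x'\|^2/4$, and so
\begin{equation}\label{eq:s}
s\le C(\tau+\gamma_{>m}/m).
\end{equation}
Let $C_0$ be a large absolute constant. There are two cases.

\emph{Case 1: $\gamma_{>m}\ge C_0p\tau$.} Put $\tau'=\gamma_{>m}/(C_0p)\ge\tau\ge\gamma_{m+1}$. Then $d_\mu(\tau')\ge\gamma_{>m}/\tau'=C_0p$. Since $\nu\le e^p\mu$, Lemma \ref{l:comp} gives $d_\nu(\tau')\ge p$ if $C_0$ is large enough. By \eqref{eq:s}, $s\le C\tau'p/m$. So $d_\nu(s)\ge cm$, which suffices by \eqref{eq:Phi}.

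\emph{Case 2: $\gamma_{>m}<C_0p\tau$.} Now $s\le C\tau p/m$. Let $G$ be the covariance under $\nu$ of $W=(\zeta_i/\delta_i)_{i\le m}$. By (F3) and \eqref{eq:Phi}, the density of $W$ under $\nu$ is at most
\[
e^pC^m\prod_i\delta_i=C^me^{p-\Phi+Km}\le(Ce^{2K})^m .
\]
By \eqref{eq:ent}, $\det G\ge c_1^m$ for an absolute constant $c_1>0$. For a unit vector $\theta$, (F2) gives
\[
\int\langle\theta,\zeta\rangle^2d\nu\le\Big(e^p\int|\langle\theta,\zeta\rangle|^{2p}d\mu\Big)^{1/p}\le Cp^2 .
\]
As $\delta_i\ge p^{-4}$, all eigenvalues of $G$ are at most $Cp^{10}$. If $k$ of them exceed $c_1/e$, then $c_1^m\le(c_1/e)^{m-k}(Cp^{10})^k$, and so $k\ge m/(11\log p)$.

Since $\delta_i\sqrt{\gamma_i}\ge\sqrt\tau$, the linear map $W$ has norm at most $\tau^{-1/2}$. Hence $\Sigma_\nu$ has at least $k$ eigenvalues above $c_1\tau/e$. We conclude from \eqref{eq:Phi} that
\[
d_\nu(s)\ge k\min\{1,c\tau/s\}\ge\frac{cm^2}{p\log p}\ge\frac{cp}{\log^3p}.\qedhere
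\]
\end{proof}

\subsection{Near-minimizers reproduce the barycenter of the cap}

In this subsection and the next, we condition on $X_1=x$, probabilities refer to the controls, and $\tau$ is a free parameter. Write $z_\w=\sum_jw_jX_j$.

\begin{lemma}\label{l:basic}
Let $x\notin\mathcal Z_p$, $N=Je^{-p}$ and $\tau>0$. With probability at least $1-C\sqrt{(d_\nu(\tau)+1)/N}$, every $\w\in\mathcal H$ with $R(\w)\le\xi+\tau$ satisfies
\begin{equation}\label{eq:basic}
\|z_\w-\bar x\|^2\le2s\sum_jw_jy(X_j)+2\tau .
\end{equation}
\end{lemma}

\begin{proof}
For every $z$,
\[
\|x-z\|^2=\|r\|^2+2s-2sy(z)+\|z-\bar x\|^2 .
\]
Suppose that the hull of the controls lying in the cap contains a point within $\sqrt\tau$ of $\bar x$. Then $\xi\le\|r\|^2+2s+\tau$, and the identity applied to $z_\w$ gives \eqref{eq:basic}. It remains to bound the probability that there is no such point.

Put $\phi(z)=(\Sigma_\nu+\tau)^{-1/2}(z-\bar x)$ and
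\[
h_j=N^{-1}\mathbf 1\{y(X_j)\ge0\}\frac{d\mu}{d\mu_j}(X_j)\in[0,\kappa/N].
\]
Then $\E\sum_jh_jF(X_j)=\int F\,d\nu$ for every $\nu$-integrable $F$. Let $\Omega\ge0$ be the supremum of $\int F\,d\nu-\sum_jh_jF(X_j)$ over the functions $F=(\langle\theta,\phi\rangle+u)_+$ with $\|\theta\|\le1$ and $|u|\le1$. By symmetrization with independent signs $\epsilon_j$, the contraction inequality \citep[Theorem 4.12]{LT91} and \eqref{eq:trace},
\[
\E\Omega\le C\,\E\Big\|\sum_j\epsilon_jh_j\phi(X_j)\Big\|+C\,\E\Big|\sum_j\epsilon_jh_j\Big|\le C\sqrt{\kappa/N}\,\big(\sqrt{d_\nu(\tau)}+1\big).
\]

If there is no point as above, separation gives a unit vector $v$ with $\langle v,X_j-\bar x\rangle\le-\sqrt\tau$ for every control in the cap. The function
\[
F(z)=\frac{(\langle v,z-\bar x\rangle+\sqrt\tau)_+}{(\langle v,\Sigma_\nu v\rangle+\tau)^{1/2}}
\]
belongs to our class and vanishes at those controls. The $\nu$-mean of its numerator is at least $\sqrt\tau$. It is also at least $\frac12\int|\langle v,z-\bar x\rangle|\,d\nu(z)\ge c\langle v,\Sigma_\nu v\rangle^{1/2}$, by (F1). So $\Omega\ge c$, and Markov's inequality completes the proof.
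\end{proof}

\subsection{Concentrated weights cannot reproduce a given point}

The next lemma applies to any continuous affine function $y$ that satisfies \eqref{eq:cap1}. This includes $y\equiv1$, for which $\nu=\mu$. Write $y^-=\max(-y,0)$.

\begin{lemma}\label{l:anti}
Let $\alpha=\mu(y\ge0)>0$ and $\nu=\mu(\cdot\mid y\ge0)$, and assume \eqref{eq:cap1}. Let $\tau>0$ and $D,\ell\ge1$ satisfy $d_\nu(\tau)\ge D$ and $\max(\kappa J\alpha,D)\le e^\ell$. Fix a point $z_*$. With probability at least $1-e^{-\ell}-Ce^{-cD}$, every $\w\in\mathcal H$ with
\begin{equation}\label{eq:feas}
\sum_jw_jy^-(X_j)\le\ell\qquad\text{and}\qquad\|z_\w-z_*\|\le\ell\sqrt\tau
\end{equation}
satisfies $\|\w\|^2\le C\ell^2/D$.
\end{lemma}

\begin{proof}
By increasing $\tau$, we may assume that $d_\nu(\tau)=D$. Let $\bar z$ be the mean of $\nu$ and put $\phi(z)=(\Sigma_\nu+\tau)^{-1/2}(z-\bar z)$. The covariance $\Gamma$ of $\phi$ under $\nu$ has norm at most one, and $D/2\le\dd(\Gamma)=\tr\Gamma\le D$ by \eqref{eq:trace}. Put
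\[
\phi_j=\phi(X_j),\qquad b_j=\ell+\lceil y^-(X_j)\rceil,\qquad \mathcal K_I=\operatorname{conv}\big(\{0\}\cup\{\phi_j/b_j:j\notin I\}\big)
\]
for each set $I$ of controls. Note that $\mathcal K_I\subseteq\mathcal K_\emptyset$, and that $\mathcal K_I$ depends only on the controls outside $I$.

\emph{Step 1: Gaussian width.} Let $f$ be a continuous affine function with mean zero and variance one under $\nu$. The set $E=\{y\ge1,f\ge-3\}$ has $\nu(E)\ge1/e-1/9\ge1/4$. For an integer $u\ge0$ and a real $v$, let $F=\{y\ge-u,f\ge v\}$ and $\theta=1/(u+1)$. Then $(1-\theta)E+\theta F\subseteq\{y\ge0,f\ge\theta v-3\}$. Apply \eqref{eq:BM} to the law of $(y,f)$, and (F1) to $f$ under $\nu$. This gives $(\mu(F)/\alpha)^\theta\le4e^{4-\theta v}$, and hence
\[
\mu(y\ge-u,\ f\ge v)\le\alpha e^{6(u+1)-v}.
\]
Summing over the possible values $u$ of $\lceil y^-\rceil$ yields $\mu(f\ge7(\lceil y^-\rceil+1)+v)\le\alpha e^{-v}$. Now $7(\lceil y^-(X_j)\rceil+1)+\ell\le8b_j$, $b_j\ge\ell$ and $\kappa J\alpha\le e^\ell$. So a union bound gives $\Pr(\max_jf(X_j)/b_j\ge8+v/\ell)\le e^{-v}$ for $v\ge0$. Consequently,
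\[
\E\big(\max_jf(X_j)/b_j-9\big)_+\le e^{-\ell}.
\]
Let $g$ be an independent standard Gaussian vector in the span of $e_1,\ldots,e_k$. Apply the last bound, given $g$, to $f=\langle g,\phi\rangle/\langle g,\Gamma g\rangle^{1/2}$. Then multiply by $\langle g,\Gamma g\rangle^{1/2}$, whose mean is at most $\sqrt D$, and average over $g$. Letting $k$ increase to the dimension of the space, Fatou's lemma gives $\E(\omega(\mathcal K_\emptyset)-9\sqrt D)_+\le e^{-\ell}\sqrt D$. Thus, with probability at least $1-e^{-\ell}$,
\begin{equation}\label{eq:width}
\omega(\mathcal K_\emptyset)\le10\sqrt D .
\end{equation}
The segment from $0$ to $z$ has width $\|z\|/\sqrt{2\pi}$, so \eqref{eq:width} also gives $\|\phi_j\|\le26\sqrt D\,b_j$ for all $j$.

\emph{Step 2: reduction to finitely many configurations.} Let $\Lambda\ge78$ be an absolute constant, to be fixed below. Suppose that \eqref{eq:width} holds and that $\w$ satisfies \eqref{eq:feas}. Let $I=\{j:w_j\ge\Lambda\ell/D\}$. Since $\sum_jw_jb_j\le3\ell$,
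\[
\sum_{j\in I}b_j\le3D/\Lambda,\qquad\sum_{j\notin I}w_j^2\le\Lambda\ell/D,\qquad\sum_{j\notin I}w_j\phi_j\in3\ell\,\mathcal K_I .
\]
It therefore suffices to exclude the case $\sum_{j\in I}w_j^2\ge\Lambda^2\ell^2/D$.

For $j\in I$, round $w_j$ up to $v_j=\lceil D^2w_j\rceil/D^2$. This takes at most $2e^{2\ell}$ possible values. The rounding changes $\sum_{j\in I}w_j\phi_j$ by at most $D^{-2}\cdot26\sqrt D\cdot3D/\Lambda\le1$ in norm. Also $\|\sum_jw_j\phi_j-\phi(z_*)\|\le\ell$ by \eqref{eq:feas}. With $\mathbb B$ the unit ball, we obtain
\begin{equation}\label{eq:incl}
\sum_{j\in I}v_j\phi_j\in\phi(z_*)-3\ell\,\mathcal K_I+2\ell\,\mathbb B .
\end{equation}

Call a deterministic triple $(I,(u_j)_{j\in I},(v_j)_{j\in I})$ a \emph{configuration} if the $u_j$ are nonnegative integers with $\sum_{j\in I}(\ell+u_j)\le3D/\Lambda$, and the $v_j$ are possible rounded values with $\|v\|\ge\Lambda\ell/\sqrt D$. Say that it \emph{occurs} if $y(X_j)\ge-u_j$ for all $j\in I$, $\omega(\mathcal K_I)\le10\sqrt D$, and \eqref{eq:incl} holds. In the case to be excluded, the configuration with $u_j=\lceil y^-(X_j)\rceil$ occurs.

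\emph{Step 3: union bound.} The constants $c,C$ in this step do not depend on $\Lambda$. Fix a configuration and condition on the controls outside $I$, assuming that $\omega(\mathcal K_I)\le10\sqrt D$. By (F5), $\mathcal K_I$ is covered by $e^{CD/\Lambda}$ balls of radius $\sqrt\Lambda$. So \eqref{eq:incl} forces $U=\sum_{j\in I}v_j\phi_j/\|v\|$ into one of $e^{CD/\Lambda}$ fixed balls of radius $5\sqrt{D/\Lambda}$.

Let $\nu_j=\mu(\cdot\mid y\ge-u_j)$. By \eqref{eq:cap1}, the restriction of $\mu_j$ to $\{y\ge-u_j\}$ is at most $\kappa\alpha e^{u_j}\nu_j\le J^{-1}e^{\ell+u_j}\nu_j$, and $\nu\le e^{u_j}\nu_j$. Let $\Gamma_j$ be the covariance of $\phi$ under $\nu_j$. Apply Lemma \ref{l:comp} to the images of $\nu$ and $\nu_j$ under $\phi$, with $k=u_j+1\le3D/\Lambda$. This gives $D/2\le C\dd(\Gamma_j)+3D/\Lambda$, so $\dd(\Gamma_j)\ge cD$.

Under the product of the $\nu_j$, the vector $U$ is log-concave, and its covariance is a convex combination of the $\Gamma_j$. By concavity, its effective dimension is at least $cD$. If $\Lambda$ is large, Lemma \ref{l:ball} applies to each of the balls. So the configuration occurs with probability at most
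\[
Ce^{CD/\Lambda-cD}\prod_{j\in I}\frac{e^{\ell+u_j}}J\le Ce^{(C+18)D/\Lambda-cD}\prod_{j\in I}\frac{e^{-5(\ell+u_j)}}J .
\]
There are at most $J^k$ sets $I$ of size $k$, and $2e^{2\ell}\sum_{u\ge0}e^{-5(\ell+u)}\le1/2$. The last product therefore sums to at most $\sum_{k\ge1}2^{-k}=1$ over all configurations. For $\Lambda$ large enough, some configuration occurs with probability at most $Ce^{-cD/2}$.
\end{proof}

\subsection{Completion of the proof}

Take $p=L-5\log L$, so that $N=Je^{-p}=L^5$. Since $\mu_1\le\kappa\mu$, the conclusion of Lemma \ref{l:dim} holds at $X_1$ with probability at least $1-C/L^2$. Condition on such a value $X_1=x$, and put
\[
\tau_0=\inf\{\tau>0:d_\mu(\tau)\le L^3\},\qquad\tau=\max(s,\tau_0).
\]
If $\gamma_{k_J}>0$, then $d_\mu(\gamma_{k_J})\ge k_J>L^3$. So $\gamma_{k_J}\le\tau_0$ in all cases. Also $d_\mu(\tau)\le L^3$, so $d_\nu(\tau)\le CL^3$ by Lemma \ref{l:comp}. The event in Lemma \ref{l:basic} thus has probability at least $1-C/L$.

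Put $\ell_0=6e\log L$. By \eqref{eq:cap2}, $\max_jy(X_j)\le\ell_0$ with probability at least $1-\kappa/L$. On these two events, \eqref{eq:basic} shows that every $\w$ with $R(\w)\le\xi+\gamma_{k_J}$ satisfies
\begin{equation}\label{eq:final}
\|z_\w-\bar x\|^2+2s\sum_jw_jy^-(X_j)\le2(\ell_0+1)\tau .
\end{equation}
There are two cases, and which one applies depends only on $x$.

If $s\ge\tau_0$, then $\tau=s$. Apply Lemma \ref{l:anti} to the cap, with $z_*=\bar x$, $\ell=C\log L$ and $D=cL/\log^3L$. The condition $d_\nu(\tau)\ge D$ is Lemma \ref{l:dim}, and \eqref{eq:final} implies \eqref{eq:feas}. We obtain $\|\w\|^2\le C\log^5L/L$.

If $s<\tau_0$, then $\tau=\tau_0>0$, and $d_\mu(\tau)=L^3$ by continuity. Apply Lemma \ref{l:anti} with the constant function $1$ in place of $y$, and with $z_*=\bar x$, $\ell=L+\log\kappa$ and $D=L^3$. The first condition in \eqref{eq:feas} is trivial, and the second follows from \eqref{eq:final}. We obtain $\|\w\|^2\le C/L$.

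In both cases the exceptional probability in Lemma \ref{l:anti} is at most $C/L$. This proves \eqref{eq:w}. \qed

\section{Proof of Theorem \ref{th:low}}

We use the notation of Appendix B, with $N=K_1L$ and $p=L-\log N$ for a large constant $K_1$. For large $J$ we have $L/2\le p\le L$, and the constants below do not depend on $K_1$ until it is fixed. By Lemma \ref{l:out}, with probability $1-o(1)$ the point $x=X_1$ lies outside $\mathcal Z_p$ and $\|r\|^2\ge cp^{1-\beta}$.

We first bound $s$ from below. Apply Lemma \ref{l:deep} at the level $p'=K_2p$, for a large constant $K_2$. The corresponding pair $(m,\tau)$ satisfies
\[
p'-K\le\Phi(m,\tau)\le Km+\tfrac12\sum_{i\le m}\log(\gamma_i/\gamma_{m+1})\le Cm,
\]
because $\sum_{i\le m}\log((m+1)/i)\le m+1$. So, with probability $1-o(1)$, there is a point $x'$ of depth at least $e^{-p'}$ with
\[
\|x-x'\|^2\le C(m\gamma_m+\gamma_{>m})\le C(p')^{1-\beta}\le\|r\|^2/4,
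\]
where the last inequality fixes $K_2$. For the cap at level $p$, it follows that $sy(x')\ge\langle r,x'-\bar x\rangle\ge\|r\|^2/2$. On the other hand, the depth of $x'$ and \eqref{eq:cap2} give $y(x')\le ep'$. Hence
\[
s\ge\frac{\|r\|^2}{2ep'}\ge cL^{-\beta}\ge\gamma_{k_J}.
\]
The upper bound on the eigenvalues now gives $d_\mu(s)\le CL$, and Lemma \ref{l:comp} gives $d_\nu(s)\le CL$.

Apply Lemma \ref{l:basic} with $\tau=s$, and fix $K_1$ so that its event has conditional probability at least $0.9$. By \eqref{eq:near}, $R(\hw)\le\xi+s$ with probability $1-o(1)$. On these events \eqref{eq:basic} gives $\sum_j\widehat w_jy(X_j)\ge-1$, and therefore
\[
1\le\sum_j\widehat w_j(y(X_j)+2)_+\le\|\hw\|\Big(\sum_j(y(X_j)+2)_+^2\Big)^{1/2}.
\]
By \eqref{eq:cap1} and \eqref{eq:cap2}, the last sum has conditional mean at most $CN$ given $X_1$. So it is at most $CL$ with conditional probability at least $0.9$. Altogether, $\|\hw\|^2\ge c/L$ with probability at least $0.8-o(1)$. This proves the first assertion.

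For the second, return to \eqref{eq:dec}. The term $\Delta_1$ is $\mathcal F$-measurable, and $\Delta_2$ has mean zero given $\mathcal F$. By the identity in \eqref{eq:var},
\[
\E\|\Delta_1+\Delta_2\|^2\ge\E\|\Delta_2\|^2\ge\sigma^2\E\|\hw\|^2\ge c/L .
\]
Since $\E\|\Delta_3\|^2\le C/L^3$, the triangle inequality completes the proof. \qed

\end{document}
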